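\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\stw}{K}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EP}{\mathcal{E}_{\mathcal{P}}}
\newcommand{\ES}{\hat{\mathcal{E}}_{\mathcal{S}}}
\newcommand{\fro}[1]{\|#1\|_{\mathcal{F}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Generalization Bounds for Time Series\\ Similarity Learning with Learned Alignments}
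\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate time series are commonly compared by dynamic time warping (DTW), under a metric that can be learned from labeled examples. The generalization bound of Nicolae, Gaussier, Habrard and Sebban for this task requires the alignments to stay fixed while the metric changes. We remove this restriction. For $m$ series of dimension $d$ and length at most $T$, aligned under the learned metric in a window of width $w$, we prove a bound of order $\sqrt{(1+d^2\log T\log w)/m}$. The earlier setting is the case $w=1$, where our bound is smaller for all values of the parameters. We also prove a matching lower bound, valid for the learned metric itself, for long series and bands of radius at least $\log^2T$. In particular, the exact worst-case rate for unconstrained DTW is $d\log T/\sqrt m$.
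\end{abstract}

\section{Introduction}
\label{sec:intro}

Recordings of speech, motion or physiological activity are sequences of feature vectors, and two recordings of one phenomenon seldom unfold at the same pace. A classifier that compares them must decide which instants correspond and how the features should be weighed. Dynamic time warping~\cite{sakoe} answers the first question and metric learning the second. The two answers interact, since a new metric leads to a new optimal alignment.

Nicolae et al.~\cite{slts} combine both tools in a method called SLTS. It learns a $d\times d$ matrix $\bM$ by minimizing a hinge loss with margin $\gamma$ and regularization weight $\lambda$. Their main result (Theorem~9 in~\cite{slts}) bounds the gap between the true and empirical risks: with probability $1-\delta$,
\begin{equation}\label{eq:old}
\EP(\bM)-\ES(\bM)\le \frac{4d\kappa}{m}+\left(4d\kappa+\sqrt{2d\kappa}\right)\sqrt{\frac{2\log(2/\delta)}{m}},
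\qquad \kappa:=\frac{1}{\gamma^2\lambda}.
\end{equation}
Their similarity is the average affinity along an alignment, which they suggest computing by DTW from the affinities given by $\bM$. The proof of~\eqref{eq:old}, however, needs the similarity to be linear in $\bM$, so it covers only alignments fixed in advance. Once the alignment follows the metric, the similarity is neither convex nor continuous in $\bM$.

In this paper, we give a guarantee that covers both situations. If the series have length at most $T$ and DTW searches a window of width $w$, then
\begin{equation}\label{eq:new}
\EP(\bM)-\ES(\bM)\le \min\{\kappa,\sqrt\kappa\}\,
\frac{2+O\big(d\sqrt{\log T\log w}\big)+\sqrt{2\log(1/\delta)}}{\sqrt m}.
\end{equation}
Fixed alignments correspond to $w=1$. There, \eqref{eq:new} is free of $d$ and always smaller than~\eqref{eq:old}. Our main contribution concerns $w>1$, where we establish the term $d\sqrt{\log T\log w}$ and show that it cannot be reduced. For the lower bound, we construct series on which DTW reads any one of about $\log T\log w$ binary digits of any one of about $d^2$ entries of $\bM$, and reveals it through the length of the alignment.

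Section~\ref{sec:related} reviews earlier results and the ideas we borrow from them. Section~\ref{sec:main} describes the learning problem. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\section{Related Work}
\label{sec:related}

We review here the available guarantees for learned similarities and for parameterized alignments. Throughout, vectors and matrices are set in bold, $\fro{\cdot}$ is the Frobenius norm, $[y]_+=\max\{0,y\}$, and $\log$ is the natural logarithm.

\textbf{Dynamic time warping} finds an optimal monotone path in a grid, often restricted to a band~\cite{sakoe} or a parallelogram~\cite{itakura}. With a variable metric, this is a parametric shortest path problem. For one parameter and $v$ vertices, Gusfield~\cite{gusfield} bounded the number of changes of the optimal path by $v^{O(\log v)}$, by cutting paths in the middle. Carstensen~\cite{carstensen} proved a matching lower bound, which Mulmuley and Shah~\cite{ms} simplified and Gajjar and Radhakrishnan~\cite{gr} extended to planar graphs. We use Gusfield's halving. We also adapt the recursion of~\cite{ms,gr}, in which three heavily weighted copies of a graph are joined through lighter links. Those results count paths in graphs with freely chosen weights. We need a shattering statement with a constant margin, for affinity matrices of rank at most $d$.

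\textbf{Metric learning} for alignments has been studied in~\cite{garreau,mei}. On the statistical side, the closest work is that of Balcan et al.~\cite{balcan21} on tuning algorithms from data. Applied to the exponentially many paths of our problem, their general theorem gives a pseudo-dimension $O(d^2(T+\log d))$. For string alignment with affine gap penalties, which has a constant number of parameters, they obtain the exact order $\log T$. We show that the order for unconstrained DTW is $d^2\log^2T$. Our proofs are also indebted to the layer-by-layer counting and the bit extraction used for piecewise linear networks~\cite{bmm,bhlm}. Combined with halving, that counting costs a factor $\log T$ at each of $\log T$ levels. We lower this cost to $\log w$ by a compression argument in the spirit of~\cite{lw,cs}. Covering number bounds for structured prediction~\cite{mustafa} need a Lipschitz loss and do not apply to our similarity.

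\paragraph*{Good similarity functions and stability}
Balcan, Blum and Srebro~\cite{bbs} showed that a similarity yields an accurate linear classifier if examples are, on average, more similar to landmarks of their own class. Bellet et al.~\cite{bellet} optimized this criterion for feature vectors and analyzed it by uniform stability~\cite{be}, the route also taken in~\cite{slts}. Guo and Ying~\cite{guo} used Rademacher complexity instead. The case $w=1$ of our bound is the classical Rademacher estimate for linear classes~\cite{bm}, and we claim no novelty for that case alone. Stability bounds have since been sharpened~\cite{fv,bkz}, up to the removal of all logarithms of $m$~\cite{nn}. They do not help with learned alignments: uniform stability of order $1/m$ forces an expected gap of order $1/m$, which Theorem~\ref{th:lower} rules out.

\section{Similarity Learning with Learned Alignments}
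\label{sec:main}

We first define the similarity and then the learning problem. A time series is a matrix $\bA\in\R^{t_\bA\times d}$ with $t_\bA\le T$. As in~\cite{slts}, its rows $\mathbf a_0,\dots,\mathbf a_{t_\bA-1}$ are unit vectors. Labeled series $(\bA,l)$, with $l=\pm1$, are drawn from a distribution $\cP$.

\subsection{Bilinear Similarity in a Window}

A \emph{path} between $\bA$ and $\bB$ is a sequence of cells from $(0,0)$ to $(t_\bA-1,t_\bB-1)$ that uses the moves $\mathsf V=(1,0)$, $\mathsf H=(0,1)$ and $\mathsf D=(1,1)$. Its length $|\pi|$ is its number of cells.

\begin{definition}[Window and width]
A window for $(\bA,\bB)$ is a set of permitted moves between cells that contains at least one path. Its paths are called admissible. Draw them as polygonal lines in the plane. The width of the window is the largest number of distinct points at which they meet a line $i+j=s$, over all integers $s$.
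\end{definition}

Every pair of series is given a window of width at most $w$. The window may depend on the pair, but not on $\bM$. We have three examples in mind.
\begin{itemize}
\item A \emph{fixed alignment} permits only the moves of one path. This is exactly the case $w=1$.
\item The \emph{band of radius $\rho\ge1$} permits all moves between cells with $|j-i(t_\bB-1)/(t_\bA-1)|\le\rho$, where $t_\bA\ge t_\bB$ (the roles are exchanged otherwise). Crossing points have coordinates in $\frac12\mathbb Z$, so $w\le4\rho+1$.
\item \emph{Unconstrained DTW} is the band of radius $T$.
\end{itemize}

For $\bM\in\R^{d\times d}$, the affinity of the cell $(i,j)$ is $\mathbf a_i^T\bM\mathbf b_j$. Let $\pi_\bM$ be an admissible path of largest total affinity. Ties are broken by any rule that depends only on the pair and on the set of optimal paths, such as backtracking with a fixed order of preference. The similarity is
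\[
\stw_\bM(\bA,\bB)=\frac1{|\pi_\bM|}\sum_{(i,j)\in\pi_\bM}\mathbf a_i^T\bM\mathbf b_j .
\]
It satisfies
\begin{equation}\label{eq:basic}
|\stw_\bM(\bA,\bB)|\le\fro{\bM},\qquad \stw_{u\bM}=u\stw_\bM\quad(u\ge0).
\end{equation}
It can jump when $\bM$ crosses a tie between paths of different lengths.

\subsection{Learning the Similarity}

We are given an i.i.d.\ sample $\cS=\{(\bA_i,l_i)\}_{i=1}^m$ and fixed landmarks $\{(\bB_j,l'_j)\}_{j=1}^n$. The loss of SLTS is
\[
\ell(\bM,(\bA,l))=\Big[1-\frac1{n\gamma}\sum_{j=1}^n l\,l'_j\stw_\bM(\bA,\bB_j)\Big]_+ .
\]
We write $\EP(\bM)$ for its expectation and $\ES(\bM)$ for its average over $\cS$. The objective to minimize is
\begin{equation}\label{eq:obj}
F_\cS(\bM)=\ES(\bM)+\lambda\fro{\bM}^2 .
\end{equation}
For $w>1$ this problem is in general not convex, and its infimum need not be attained. We therefore prove the upper bound for every $\bM$ with $F_\cS(\bM)\le F_\cS(\mathbf 0)=1$. This includes all minimizers, as well as the output of any descent method started at $\mathbf 0$.

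\section{Theoretical Guarantees}
\label{sec:upper}

We now bound the gap uniformly over a ball of matrices. The Rademacher complexity of a class $\mathcal G$ on points $z_1,\dots,z_m$ is $\mathfrak R(\mathcal G)=\E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(z_i)$, where the $\sigma_i$ are independent uniform signs. As usual, suprema are assumed measurable.

\begin{definition}[Pseudo-dimension]
The pseudo-dimension of $\mathcal G$ is the largest $N$ for which there are points $z_1,\dots,z_N$ and thresholds $\theta_1,\dots,\theta_N$ such that $(\mathbf 1\{g(z_\nu)>\theta_\nu\})_{\nu\le N}$ takes all $2^N$ values as $g$ ranges over $\mathcal G$.
\end{definition}

We use three standard facts~\cite{mohri,vdv,haussler}.
\begin{itemize}
\item[(F1)] For i.i.d.\ points, $\E\sup_g\big(\E g-\frac1m\sum_ig(z_i)\big)\le2\,\E\,\mathfrak R(\mathcal G)$. Composing $\mathcal G$ with a $1$-Lipschitz function does not increase $\mathfrak R$.
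\item[(F2)] If a function $U$ of $m$ independent variables changes by at most $c$ when one of them changes, then $\E e^{u(U-\E U)}\le e^{u^2mc^2/8}$ for all real $u$.
\item[(F3)] If $\mathcal G$ takes values in $[-R,R]$ and has pseudo-dimension at most $V$, with $V\ge1$, then $\mathfrak R(\mathcal G)\le C_0R\sqrt{V/m}$ for an absolute constant $C_0$.
\end{itemize}

Lemma~\ref{lem:norm} locates the learned matrix, and Lemma~\ref{lem:pdim} controls the effect of the changing alignments. Proofs of all lemmas are given in the appendix.

\begin{lemma}[Norm of the learned matrix]\label{lem:norm}
If $F_\cS(\bM)\le1$, then $\fro{\bM}/\gamma\le\min\{\kappa,\sqrt\kappa\}$.
\end{lemma}

\begin{lemma}[Pseudo-dimension of the similarity]\label{lem:pdim}
Let $w,T\ge2$. For every series $\bB$, the class $\{\stw_\bM(\cdot,\bB):\bM\in\R^{d\times d}\}$ has pseudo-dimension at most $29\,d^2\lceil\log_2(2T)\rceil\log_2w$.
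\end{lemma}

\begin{lemma}[Complexity for one landmark]\label{lem:rad}
There is an absolute constant $C$ such that, for every $\bB$, every $R>0$ and any $m$ series,
\[
\mathfrak R\big(\{\stw_\bM(\cdot,\bB):\fro{\bM}\le R\}\big)\le\frac{R\,\Gamma}{\sqrt m},
\qquad \Gamma:=1+Cd\sqrt{\log T\log w}.
\]
\end{lemma}

These lemmas give the main upper bound.

\begin{theorem}[Generalization bound]\label{th:upper}
Let $R>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $\bM$ with $\fro{\bM}\le R$ satisfies
\[
\EP(\bM)\le\ES(\bM)+\frac R\gamma\cdot\frac{2\Gamma+\sqrt{2\log(1/\delta)}}{\sqrt m}.
\]
In particular, with probability at least $1-\delta$, every $\bM$ with $F_\cS(\bM)\le1$ satisfies this inequality with $R/\gamma$ replaced by $\min\{\kappa,\sqrt\kappa\}$.
\end{theorem}

\begin{proof}
Let $U=\sup_{\fro{\bM}\le R}(\EP(\bM)-\ES(\bM))$. We apply (F1) to the hinge loss and then take a separate supremum for each landmark:
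\begin{equation}\label{eq:exp}
\E U\le\frac2{n\gamma}\sum_{j=1}^n\E\sup_{\fro{\bM}\le R}\frac1m\sum_{i=1}^m\sigma_il_il'_j\stw_\bM(\bA_i,\bB_j)\le\frac{2R\,\Gamma}{\gamma\sqrt m}.
\end{equation}
The last step is Lemma~\ref{lem:rad}, since given $\cS$ the signs $(\sigma_il_il'_j)_{i\le m}$ are independent and uniform. By~\eqref{eq:basic}, the loss lies in an interval of length $2R/\gamma$. Thus (F2) holds with $c=2R/(\gamma m)$, and Chernoff's bound gives $U\le\E U+(R/\gamma)\sqrt{2\log(1/\delta)/m}$ with probability at least $1-\delta$. The second claim follows from Lemma~\ref{lem:norm}.
\end{proof}

The bound does not depend on the number of landmarks. For $w=1$ we have $\Gamma=1$ and $2+\sqrt{2\log(1/\delta)}\le3\sqrt{2\log(2/\delta)}$. Theorem~\ref{th:upper} then improves~\eqref{eq:old} by a factor of at least $\frac43d\max\{1,\sqrt\kappa\}$.

In the experiments of~\cite{slts}, the landmarks are picked from the training set, and a separator $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_1\le1/\gamma$ is then fitted. The same estimate covers this whole procedure.

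\begin{corollary}[Bound for the classifier]\label{cor:class}
With probability at least $1-\delta$, every $f=\sum_{j=1}^m\alpha_j\stw_\bM(\cdot,\bA_j)$ with $\fro{\bM}\le R$ and $\|\boldsymbol\alpha\|_1\le1/\gamma$ satisfies
\[
\E_{\cP}[1-lf(\bA)]_+\le\frac1m\sum_{i=1}^m[1-l_if(\bA_i)]_+
+\frac{2R}\gamma\cdot\frac{\Gamma+\sqrt{2\log(4m)}+\sqrt{2\log(1/\delta)}}{\sqrt m}.
\]
\end{corollary}

\begin{proof}
Let $U$ be the largest gap over these functions. Write $z_i=(\bA_i,l_i)$ and draw an independent sample $z'_1,\dots,z'_m$. Let $\mathcal G$ be the class of hinge losses obtained when all $2m$ series may serve as landmarks. Swapping $z_i$ and $z'_i$ leaves $\mathcal G$ unchanged. Hence Jensen's inequality gives $\E e^{uU}\le\E e^{uU'}$ for $u>0$, where $U'=\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_i(g(z'_i)-g(z_i))$.

Condition on both samples. For each of the $4m$ choices of a landmark $\bB$ and a sign, the variable $\sup_\bM\pm\frac1m\sum_i\sigma_i\stw_\bM(\bA_i,\bB)$ has mean at most $R\Gamma/\sqrt m$ and satisfies (F2) with $c=2R/m$. The expected maximum of these variables is therefore at most $b=R(\Gamma+\sqrt{2\log(4m)})/\sqrt m$. The same holds on the second sample. By contraction and $\|\boldsymbol\alpha\|_1\le1/\gamma$, the conditional mean of $U'$ is at most $2b/\gamma$. Applying (F2) to $U'$ with $c=4R/(\gamma m)$, we get
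\[
\E e^{uU}\le\exp\Big(\frac{2ub}\gamma+\frac{2u^2R^2}{\gamma^2m}\Big),
\]
and Chernoff's bound concludes the proof.
\end{proof}

\section{Tightness of the Guarantees}
\label{sec:lower}

We now show that all three factors of $d\sqrt{\log T\log w}$ are needed. The main step is to shatter many series with a constant margin, using one landmark and matrices of unit norm.

\begin{lemma}[Shattering with a constant margin]\label{lem:shatter}
Let $d\ge8$ and $k,J\ge1$ be integers, and set $Q=d-7$, $\Lambda=3^k4^J$ and $N=Q^2kJ$. Assume that $T\ge8Q\Lambda$ and that the window is a band of radius $\rho\ge3+k4^J$. For every $\eta>0$ there are series $\bB,\bA^{(1)},\dots,\bA^{(N)}$, numbers $g_\nu\ge1/28$ and $\theta_\nu\le-5/7-g_\nu$, and matrices $\bM_\xi$ of unit Frobenius norm, $\xi\in\{\pm1\}^N$, such that for all $\xi$ and $\nu$,
\[
\big|\stw_{\bM_\xi}(\bA^{(\nu)},\bB)-\theta_\nu-g_\nu\xi_\nu\big|\le\eta,
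\qquad \stw_{\bM_\xi}(\bB,\bB)\ge1-\eta .
\]
\end{lemma}

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $c,T_0>0$ with the following property. Let $d\ge8$, $T\ge\max\{d^2,T_0\}$ and $m\ge1$. Let the window be a band of radius $\rho$, with $\log^2T\le\rho\le T$, and set
\[
r_m=\min\Big\{1,\ d\sqrt{\frac{\log T\log\rho}m}\Big\}.
\]
Then there is a single landmark $(\bB,+1)$ for which both statements below hold.
\begin{itemize}
\item[(i)] For some distribution $\cP$ and all $R,\gamma>0$,
\[
\E\sup_{\fro{\bM}\le R}\big(\EP(\bM)-\ES(\bM)\big)\ge c\,\frac R\gamma\,r_m .
\]
\item[(ii)] For some distribution $\cP$, all $\gamma,\lambda>0$ and $\zeta\ge0$, and every algorithm whose output $\hat\bM$ satisfies $F_\cS(\hat\bM)\le\inf F_\cS+\zeta$,
\[
\E\big[\EP(\hat\bM)-\ES(\hat\bM)\big]\ge c\min\{1,\kappa\}\,r_m-\zeta .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $k=\lceil\frac18\log_3T\rceil$ and $J=\lceil\frac18\log_4\rho\rceil$. For $T_0$ large enough, we have $2\le k\le\log T\le\sqrt\rho$ and
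\[
8Q\Lambda\le96\,T^{3/4}\le T,\qquad 3+k4^J\le3+4\rho^{5/8}\le\rho .
\]
So Lemma~\ref{lem:shatter} applies, with $N\ge2$. Since $Q\ge d/8$, the number $r=\min\{1,\sqrt{N/m}\}$ is at least a constant multiple of $r_m$. We use the lemma with $\eta=r/448$.

Let $Y$ be a sum of independent centered variables bounded by $1$, with $\E Y^2=v$. Then $\E Y^4\le v+3v^2$, so H\"older's inequality gives $\E|Y|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$. If $Y_1,\dots,Y_N$ are such sums, each with $v\ge m/(2N)$, it follows that
\begin{equation}\label{eq:fluct}
\frac1m\,\E\sum_{\nu=1}^N\big(\theta_\nu Y_\nu+g_\nu|Y_\nu|\big)\ge\frac r{112}.
\end{equation}
In both parts, we choose $\xi$ from the sample so that $\xi_\nu Y_\nu=|Y_\nu|$.

(i) Let $\cP$ be uniform on the examples $(\bA^{(\nu)},+1)$, and let $Y_\nu$ be the number of occurrences of $\bA^{(\nu)}$ in $\cS$ minus $m/N$. The similarities $\stw_{\bM_\xi}(\bA^{(\nu)},\bB)$ are negative, so the hinge loss is in its linear part. The gap at $R\bM_\xi$ therefore equals
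\[
\frac R{\gamma m}\sum_\nu Y_\nu\stw_{\bM_\xi}(\bA^{(\nu)},\bB).
\]
By~\eqref{eq:fluct} and $\sum_\nu|Y_\nu|\le2m$, its expectation is at least $(R/\gamma)(r/112-2\eta)=Rr/(224\gamma)$.

(ii) Let $\cP$ give mass $1/2$ to $(\bB,+1)$ and mass $1/(4N)$ to each $(\bA^{(\nu)},\pm1)$. Set $u_*=\min\{1,\kappa/4\}$. For any $\bM$, write $u=\fro{\bM}/\gamma$. From~\eqref{eq:basic} and $[1-y]_++[1+y]_+\ge2$, we obtain
\begin{equation}\label{eq:pop}
\EP(\bM)+\lambda\fro{\bM}^2\ge\frac{[1-u]_+}2+\frac12+\frac{u^2}\kappa\ge1-\frac{u_*}2+\frac{u_*^2}\kappa .
\end{equation}
Let $Y_\nu$ be the sum of the labels of the occurrences of $\bA^{(\nu)}$ in $\cS$. As $u_*\le1$, the hinge loss at $\gamma u_*\bM_\xi$ is again in its linear part. By~\eqref{eq:fluct},
\begin{equation}\label{eq:emp}
\E F_\cS(\hat\bM)-\zeta\le\E F_\cS(\gamma u_*\bM_\xi)\le1+\frac{u_*^2}\kappa-u_*\Big(\frac12+\frac r{112}-\eta\Big).
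\end{equation}
We apply~\eqref{eq:pop} to $\hat\bM$, take expectations and subtract~\eqref{eq:emp}. The regularizer cancels, and the expected gap is at least $u_*r/224-\zeta$.
\end{proof}

The supremum in (i) never exceeds $2R/\gamma$. Together with~\eqref{eq:exp}, this shows that its worst-case expectation has exactly the order $(R/\gamma)\,r_m$. In the same range, Lemmas~\ref{lem:pdim} and~\ref{lem:shatter} show that the largest pseudo-dimension has order $d^2\log T\log\rho$. Part (ii) shows that the dependence on $d$, $T$, $\rho$ and $m$ is also exact for the learned matrix, and so is the dependence on $\gamma$ and $\lambda$ when $\kappa\le1$.

It also follows that~\eqref{eq:old} does not extend to learned alignments. Take $d=8$, $\gamma=\lambda=1$ and $\rho=T\ge e^{\sqrt m}$. The gap of an accurate minimizer is then bounded, and its expectation stays above a positive constant, whereas the right-hand side of~\eqref{eq:old} tends to $0$ for every fixed $\delta$. Drawing the landmark from $\cP$ does not help, since it equals $(\bB,+1)$ with probability $1/2$.

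\section{Conclusion and Perspectives}

We have strengthened the guarantee of SLTS and extended it to alignments computed under the learned metric. The worst-case cost of learning the alignment in a band of radius $\rho$ is a factor $d\sqrt{\log T\log\rho}$, which is $d\log T$ for unconstrained DTW. Our bounds are not shown to match when $d<8$, $T<d^2$ or $\rho<\log^2T$. For minimizers of~\eqref{eq:obj}, the optimal dependence on $\kappa>1$ also remains open. Finally, the hard instances rely on finely tuned values, so it would be useful to know how much noise in the series is enough to restore a better rate.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\Alph{theorem}}
\section{Proofs of Lemmas}

We prove Lemmas~\ref{lem:norm}, \ref{lem:pdim}, \ref{lem:rad} and~\ref{lem:shatter} in turn. Auxiliary statements are labeled with letters.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
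Let $u=\fro{\bM}/\gamma$. By~\eqref{eq:basic}, $\ES(\bM)\ge[1-u]_+$. Hence $u^2/\kappa=\lambda\fro{\bM}^2\le1-[1-u]_+=\min\{u,1\}$.
\end{proof}

For Lemma~\ref{lem:pdim}, we count optimal paths in many graphs at once. A \emph{network of level $h$} is a simple directed graph with layers $0,\dots,2^h$, each of at most $w$ vertices, whose edges go from one layer to the next. It has one source in the first layer and one sink in the last. Each edge weight is a linear form in $\bx\in\R^D$. The \emph{outcome} of the network at $\bx$ is its set of source-to-sink paths of largest weight, which is empty if there is no path. Let $\Pi_h(N)$ be the maximum, over all lists of $N$ networks of level $h$, of the number of lists of outcomes obtained as $\bx$ ranges over $\R^D$.

Recall that $H\ge D$ affine functions on $\R^D$ produce at most
\begin{equation}\label{eq:signs}
\sum_{i=0}^D2^i\binom Hi\le(2eH/D)^D
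\end{equation}
sign vectors in $\{-,0,+\}^H$. Indeed, adding one hyperplane at a time shows that their maximal number satisfies $f(H,D)\le f(H-1,D)+2f(H-1,D-1)$.

\begin{lemma}[Counting outcomes]\label{lem:count}
For $N\ge D$, we have $\Pi_h(N)\le(eN/D)^D(30w^3)^{Dh}$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:compress}
\Pi_h(N)\le\binom ND\Pi_h(D).
\end{equation}
Fix $N$ networks and a list of outcomes $(O_1,\dots,O_N)$ that occurs. Let $P_i$ be the polyhedron of those $\bx$ at which all paths of $O_i$ have the same weight, and this weight exceeds that of every other path of network $i$ by at least $1$. The weights are homogeneous, so $\bigcap_iP_i$ is nonempty. Let $\bx^*$ be its point of smallest Euclidean norm. The list of outcomes at $\bx^*$ is $(O_1,\dots,O_N)$.

Write all constraints in the form $\langle\mathbf c,\bx\rangle\ge c_0$. By the Karush--Kuhn--Tucker conditions, $\bx^*$ is a nonnegative combination of the vectors $\mathbf c$ of active constraints. By Carath\'eodory's theorem for cones, at most $D$ of these are needed. They all come from some set $I$ of $D$ networks. The same conditions are sufficient for optimality, so $\bx^*$ is also the point of smallest norm in $\bigcap_{i\in I}P_i$. Thus $I$ and $(O_i)_{i\in I}$ determine $\bx^*$, and hence the whole list. This proves~\eqref{eq:compress}.

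Next, take $D$ networks of level $h+1$. Each vertex $v$ of a middle layer defines two networks of level $h$: one from the source to $v$, and one from $v$ to the sink. There are at most $2wD$ of these. Fix their outcomes. On the set of $\bx$ producing these outcomes, the best weight of a path through $v$, if there is such a path, is a fixed linear form. The outcomes of the $D$ original networks are then determined by the signs of at most $Dw^2$ differences of such forms. By~\eqref{eq:signs} and~\eqref{eq:compress},
\[
\Pi_{h+1}(D)\le(2ew^2)^D\,\Pi_h(2wD)\le(2ew^2)^D(2ew)^D\,\Pi_h(D)\le(30w^3)^D\,\Pi_h(D).
\]
Since $\Pi_0(D)=1$, induction and one more use of~\eqref{eq:compress} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pdim}]
Let $D=d^2$ and $h=\lceil\log_2(2T)\rceil$. We turn the window of $(\bA,\bB)$ into a network with parameter $\bM$. Its vertices are the cells of admissible paths and the midpoints of their $\mathsf D$ moves, layered by the value of $i+j$. We add a source before $(0,0)$. An edge entering the cell $(i,j)$ has weight $\mathbf a_i^T\bM\mathbf b_j$, and an edge entering a midpoint has weight $0$. After appending edges of weight $0$, we obtain a network of level $h$ whose paths are the admissible paths, weighted by their total affinity.

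Suppose that $N\ge D$ series are shattered with thresholds $\theta_\nu$, and let $u=N/D$. Once the $N$ outcomes are fixed, so are the selected paths. Each similarity minus its threshold is then an affine function of $\bM$. Lemma~\ref{lem:count} and~\eqref{eq:signs} give
\[
2^N\le(eu)^D(30w^3)^{Dh}(2eu)^D .
\]
Taking $D$th roots and using $u^2\le5\cdot2^{u/2}$, we get $2^{u/2}\le75\,(30w^3)^h$. As $w\ge2$, this yields $u\le13+16h\log_2w\le29h\log_2w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
If $w,T\ge2$, combine Lemma~\ref{lem:pdim}, \eqref{eq:basic} and (F3). Otherwise each pair has a single admissible path. Then $\stw_\bM(\bA_i,\bB)=\langle\bM,\mathbf V_i\rangle$, where $\mathbf V_i$ is an average of matrices $\mathbf a\mathbf b^T$ of unit norm. The complexity equals $\frac Rm\E\fro{\sum_i\sigma_i\mathbf V_i}\le R/\sqrt m$.
\end{proof}

For Lemma~\ref{lem:shatter}, we first make an optimal path compute the fractional part $\{\beta x\}$ for a large integer $\beta$. Fix a finite set $X\subset(0,1)$ of irrational numbers. A \emph{walk} of length $L$ is an integer sequence $z=(z_0,\dots,z_L)$ with increments in $\{0,1\}$. A \emph{program} of length $L$ is a score of the form
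\[
\Phi(z,x)=\sum_{i=0}^L\big(u_iz_i^2+v_iz_i+v'_i\,x\,z_i\big),
\]
where the real coefficients $u_i,v_i,v'_i$ do not depend on $x$.

\begin{definition}\label{def:read}
An integer $\beta\ge1$ is $(L,\Delta)$-readable if there are sequences $\omega(x)\in\{0,1\}^L$, for $x\in X$, with two properties.
\begin{itemize}
\item[(a)] The entries of $\omega(x)$ sum to $L/2$, and for every $i$ the sum of the first $i$ entries is within $\Delta$ of $i/2$.
\item[(b)] For every finite set $Z\subset\mathbb Z$, slope $\tau\in\R$ and gap $H>0$, there are a program and a function $c:X\to\R$ such that the following holds for all $x\in X$ and $z_0\in Z$. The walk from $z_0$ with increments $\omega(x)$, called canonical, scores $c(x)+\tau\{\beta x\}z_0$. Every other walk from $z_0$ scores at least $H$ less.
\end{itemize}
\end{definition}

\begin{lemma}[Reading digits]\label{lem:read}
The integer $1$ is $(0,0)$-readable. If $\beta$ is $(L,\Delta)$-readable and $b\ge2$ is an integer, then $b\beta$ is $(3L+2(b-1),\Delta+b)$-readable.
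\end{lemma}

\begin{proof}
The program $\tau xz_0$ proves the first claim. For the second, write $s=b\{\beta x\}$. This number is irrational, lies in $(0,b)$, and satisfies $\{b\beta x\}=s-\lfloor s\rfloor$.

Fix $Z$, $\tau$ and $H$. We cut a walk into five consecutive pieces of lengths $L$, $b-1$, $L$, $b-1$, $L$. The three pieces of length $L$ are scored by programs for $\beta$ with respective slopes
\[
b(\tau-\mu),\qquad 2b\mu,\qquad -b\mu,
\]
with gap $H'$ and with starting set $Z+\{0,\dots,3L+2b\}$. The numbers $\mu$ and $H'$ are chosen below, in this order. Let $c_1,c_2,c_3$ be the associated functions of $x$.

The two other pieces are the \emph{links}. Denote their increments by $e,e'\in\{0,1\}^{b-1}$. Let $|e|=\sum_ie_i$, and let $y$ be the position at which the first link starts. Together, the links score
\[
-\mu\sum_{i=1}^{b-1}i\,(e_i-e'_i)-\frac\tau2\big((y+|e|)^2-y^2\big).
\]
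Increments are differences of positions, and $y$ and $y+|e|$ are positions. So the total score is a program.

Suppose first that the three pieces of length $L$ are canonical. They start at $z_0$, at $z_0+L/2+|e|$ and at $z_0+L+|e|+|e'|$, and $y=z_0+L/2$. The total score is then
\begin{equation}\label{eq:score}
(c_1+c_2+c_3)(x)+\tau sz_0+\mu\sum_{i=1}^{b-1}(s-i)(e_i-e'_i)-\tau|e|\Big(z_0+\frac{L+|e|}2\Big).
\end{equation}
The sum over $i$ has the unique maximizer $e_i=\mathbf 1\{i<s\}$, $e'_i=1-e_i$. Any other choice lowers it by at least $\min_{x,i}|s-i|>0$. The last term of~\eqref{eq:score} is bounded independently of $\mu$. We can therefore take $\mu$ so large that this choice beats all other $(e,e')$ by at least $H$, for all $x\in X$ and $z_0\in Z$. It has $|e|=\lfloor s\rfloor$, so its score has the required form $c(x)+\tau(s-\lfloor s\rfloor)z_0$.

The new canonical increments are $(\omega(x),e,\omega(x),e',\omega(x))$, and they depend on $x$ only. They satisfy (a), because $|e|+|e'|=b-1$ and the links add at most $b-1$ to the deviation.

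Finally, consider an arbitrary walk from $Z$. Each piece of length $L$ scores the canonical value for its own starting point, minus a deficit. The deficit is $0$ if the piece is canonical and at least $H'$ otherwise. So the total score is $(c_1+c_2+c_3)(x)+\Psi(z,x)$ minus the deficits, where $\Psi$ collects the three slope terms and the links. The function $\Psi$ does not depend on $H'$ and takes finitely many values. With $H'=H+2\max|\Psi|$, every walk with a noncanonical piece also scores at least $H$ less than the new canonical walk.
\end{proof}

We can now build the shattered series.

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
Each series will offer DTW a lower and an upper track of different lengths, and a program will decide between them.

\emph{Step 1: the digits.} For $1\le a\le kJ$, the signs of $\{4^ax\}-\frac12$ are given by distinct binary digits of $x$. Choose $X$ so that all patterns of these $kJ$ signs occur. We index the series by $\nu=(p,q,a)$, with $1\le p,q\le Q$ and $1\le a\le kJ$. For each $\xi$, pick a matrix $\bX=(x_{pq})\in X^{Q\times Q}$ such that $\xi_{(p,q,a)}$ is the sign of $\{4^ax_{pq}\}-\frac12$.

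Fix $\nu=(p,q,a)$ and write $a$ as a sum of at most $k$ integers from $\{1,\dots,J\}$. By Lemma~\ref{lem:read}, $4^a$ is $(L,k4^J)$-readable for some $L\le(4^J-1)(3^k-1)<\Lambda$. This $L$ is a multiple of $6$, because $6$ divides $2(b-1)$ whenever $b$ is a power of $4$.

Let $s_q=1+(q-1)\Lambda$. Take a program for $4^a$ with slope $1$, gap $1$ and $Z=\{3s_q-3,3s_q+3\}$, and subtract $z_0/2$ from it. In the resulting program $\Phi$, the unique best walk from $z_0\in Z$ is the canonical one, and it scores
\begin{equation}\label{eq:decide}
c(x)+\big(\{4^ax\}-\tfrac12\big)z_0 .
\end{equation}

\emph{Step 2: the tracks.} Let $t=6Q\Lambda+13$. Since $\Lambda\ge12$, we have $t\le8Q\Lambda\le T$. The grid has rows $i=0,\dots,t-1$ for $\bA^{(\nu)}$ and columns $j=0,\dots,(t-1)/2$ for $\bB$. For $0\le s\le Q\Lambda+1$, \emph{period} $s$ consists of rows $6s$ to $6s+6$.

The periods with $s_q\le s<s_q+L/6$ are reserved for the program; note that $s_q+L/6\le Q\Lambda$. The remaining periods with $1\le s\le Q\Lambda$ are called \emph{ordinary}, and there are $G=Q\Lambda-L/6$ of them. An ordinary period has two tracks:
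\[
\text{lower: }\mathsf{DVDVDV}\text{ from }(6s,3s-3),\qquad
\text{upper: }\mathsf{DHDVVVV}\text{ from }(6s,3s+3).
\]
Both advance by six rows and three columns. The upper track has two cells in row $6s+1$, which we call a \emph{free} row. Apart from this, each track has one cell per row.

In the rows of ordinary periods, we \emph{allow} only the cells of the tracks. In row $6s_q$ we allow only the columns in $Z$, and in all remaining rows we allow every cell. A restricted row thus has allowed columns $\{u,v\}$ or $\{u,v,v+1\}$. For such a row, let $\chi_i(j)$ be $(j-u)^2(j-v)^2$ or $(j-u)^2(j-v)(j-v-1)$, respectively. For other rows, let $\chi_i=0$. Then $\chi_i$ vanishes on the allowed columns and is at least $1$ on all others.

Call a path \emph{regular} if it uses only allowed cells and has exactly one cell in each row that is not free. In an ordinary period, a regular path follows one track in full. Indeed, the tracks lie in columns $\le3s$ and $\ge3s+3$, so no move joins them. Moreover, no cell of a track can be skipped, since neither track has an $\mathsf H$ next to a $\mathsf V$.

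In rows $6s_q,\dots,6s_q+L$, the columns of a regular path form a walk starting in $Z$. If this walk is canonical, it advances by $L/2$ columns, so the path resumes the same track. There are therefore exactly two regular paths with a canonical walk:
\begin{itemize}
\item $\pi^-$ begins with $\mathsf V^6$, has $z_0=3s_q-3$, follows the lower tracks and ends with $\mathsf D^6$;
\item $\pi^+$ begins with $\mathsf D^6$, has $z_0=3s_q+3$, follows the upper tracks and ends with $\mathsf V^6$.
\end{itemize}
Their lengths are $t$ and $t+G$. All their cells satisfy $|j-i/2|\le\max\{5,3+k4^J\}\le\rho$, so both are admissible.

\emph{Step 3: the affinities.} Let $q(j)=\min\{Q,1+\lfloor j/(3\Lambda)\rfloor\}$. A walk of length $L$ from $Z$ stays in the columns with $q(j)=q$, because $3s_q-3=3\Lambda(q-1)$ and $L+6<3\Lambda$. Using the coefficients of $\Phi$, define
\[
\psi_i(j)=-W\chi_i(j)+
\begin{cases}
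u_{i'}j^2+v_{i'}j+v'_{i'}\,x_{p,q(j)}\,j&\text{if }i'=i-6s_q\in\{0,\dots,L\},\\
0&\text{otherwise.}
\end{cases}
\]
Here $W$ is larger than twice the sum, over the whole grid, of the absolute values of the second term, for every $\bX\in X^{Q\times Q}$. For a small $\epsilon>0$, consider the affinities
\begin{equation}\label{eq:aff}
-(1-\epsilon)^2\,\mathbf 1\{\text{row }i\text{ is not free}\}+\epsilon^3\psi_i(j).
\end{equation}
Every path visits every row. So, for $\epsilon$ small enough, an optimal path of the unconstrained grid has one cell in each row that is not free, and it maximizes the total of $\psi$ among such paths. By the choice of $W$, it is regular. On a regular path, the total of $\psi$ equals $\Phi(z,x_{pq})$. By~\eqref{eq:decide}, the unique optimal path is $\pi^+$ if $\xi_\nu=+1$ and $\pi^-$ if $\xi_\nu=-1$. Being admissible, it is also the unique optimal path in the band.

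\emph{Step 4: the series and the matrices.} Let $\mathbf e_1,\dots,\mathbf e_Q$ be the standard basis of $\R^Q$, and set
\[
\boldsymbol\phi_j=(1,j,j^2,j^3,j^4,\;j\,\mathbf e_{q(j)})\in\R^{5+Q}.
\]
The coordinates of $\diag(\mathbf I_5,\bX)\boldsymbol\phi_j$ are $1,j,\dots,j^4$ and $jx_{1,q(j)},\dots,jx_{Q,q(j)}$. Hence $\psi_i(j)=\mathbf y_i^T\diag(\mathbf I_5,\bX)\boldsymbol\phi_j$, for vectors $\mathbf y_i$ that depend on $\nu$ but not on $\bX$. In dimension $d=Q+7$, define
\begin{align*}
\mathbf a_i&=\big(-(1-\epsilon)\mathbf 1\{\text{row }i\text{ is not free}\},\ \epsilon\mathbf y_i,\ *\big),\\
\mathbf b_j&=\big(1-\epsilon,\ \epsilon\boldsymbol\phi_j,\ *\big),\\
\bM'_\xi&=\diag(1,\ \epsilon\mathbf I_5,\ \epsilon\bX,\ 0).
\end{align*}
Each last coordinate $*$ is chosen to give the vector unit norm, which is possible for small $\epsilon$. The $\mathbf a_i$ form $\bA^{(\nu)}$, which does not depend on $\xi$. The $\mathbf b_j$ form $\bB$, which depends on neither $\xi$ nor $\nu$. The product $\mathbf a_i^T\bM'_\xi\mathbf b_j$ is exactly~\eqref{eq:aff}. We set $\bM_\xi=\bM'_\xi/\fro{\bM'_\xi}$, which leaves the optimal paths unchanged.

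Now let $\epsilon\to0$. Then $\fro{\bM'_\xi}\to1$, and the total affinity of the optimal path tends to $-(t-G)$. With $f=G/t$, we obtain
\[
\stw_{\bM_\xi}(\bA^{(\nu)},\bB)\longrightarrow
\begin{cases}
-(1-f)&\text{if }\xi_\nu=-1,\\
-(1-f)/(1+f)&\text{if }\xi_\nu=+1.
\end{cases}
\]
Write these two limits as $\theta_\nu-g_\nu$ and $\theta_\nu+g_\nu$. From $\frac56Q\Lambda\le G\le Q\Lambda$ and $6Q\Lambda\le t\le8Q\Lambda$, we get $\frac1{10}\le f\le\frac16$. Therefore
\[
\theta_\nu+g_\nu\le-\frac57,\qquad g_\nu=\frac{f(1-f)}{2(1+f)}\ge\frac1{28}.
\]
In addition, all products $\mathbf b_i^T\bM_\xi\mathbf b_j$ tend to $1$, so $\stw_{\bM_\xi}(\bB,\bB)\to1$ whichever path is selected. There are finitely many pairs $(\xi,\nu)$, so one sufficiently small $\epsilon$ works for all of them.
\end{proof}

\end{document}
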